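\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tw}{\widetilde{w}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{A Short Proof of the Survival Condition\\ for Particle Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the survival condition of Zhou, Hajek, Choi and Walid for particle Thompson sampling (PTS). The condition says that, on a sample path satisfying their regularity assumptions, the surviving particles are exactly those with the largest average drift. The original proof goes through five lemmas and requires bounded likelihood ratios. The proof here takes three short steps and requires no such bound. Its main observation, borrowed from the theory of replicator dynamics, is that a particle with positive average weight must have the top exponential growth rate. As a by-product, the result now covers Gaussian linear bandits, for which we bound the number of survivors in terms of the dimension.
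\end{abstract}

\section{Introduction}\label{sec:intro}

In a bandit problem, a player learns about an unknown parameter only through the outcomes of the actions it chooses. \emph{Thompson sampling} (TS) makes each choice by drawing a parameter from the current posterior and acting as though the draw were correct.

\emph{Particle Thompson sampling} (PTS) does the same with a posterior confined to finitely many candidate parameters, called particles. The true parameter is usually not among them, so it is not obvious which particles keep their weight. The main theorem of Zhou, Hajek, Choi and Walid \cite[Proposition 1]{ZHCW} addresses this question. It states that the set $S$ of survivors, the vector $\pi$ of long-run average weights, and the matrix $D$ of expected log-likelihoods satisfy $\arg\max(\pi D)=\supp(\pi)=S$. The hardest part of their proof is to show that all survivors have the same average drift. For this they assume bounded likelihood ratios and estimate how long a log weight ratio must stay large once it has become large.

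This paper contributes the following.
\begin{itemize}
\item We prove the whole theorem without that estimate. The inequality which shows that non-survivors lose their weight, applied a second time, shows that every survivor has maximal drift. The proof is elementary and invokes no outside results.
\item The proof does not use bounded likelihood ratios, so that hypothesis can be removed from the theorem.
\item As an application, we extend the bound in \cite{ZHCW} on the number of survivors from Bernoulli bandits to Gaussian linear bandits.
\end{itemize}

Section \ref{sec:related} reviews earlier work and Section \ref{sec:setup} fixes the model. Section \ref{sec:analysis} states the results, and Section \ref{sec:conclusions} closes with open questions. Appendix \ref{app:proofs} gives the proofs and a comparison with the original argument.

\section{Related Work}\label{sec:related}

For background on bandits and on TS, see \cite{LS} and \cite{Tutorial}. Gopalan, Mannor and Mansour \cite{GMM} study TS with a finitely supported prior through Kullback--Leibler (KL) divergences. They require the support to contain the true parameter.

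Without that requirement, PTS is an instance of Bayesian learning with a misspecified model. Berk \cite{Berk} shows that for i.i.d.\ data the posterior concentrates on the minimizers of KL divergence. Esponda and Pouzo \cite{EP} and Esponda, Pouzo and Yamamoto \cite{EPY} extend this principle to learners who choose their own actions. These results exclude poorly fitting parameters. They do not assert that every best-fitting parameter retains weight.

Dai, Chen and Qian \cite{DCQ} treat misspecified TS over finitely many models as a Markov chain. They classify its behavior for two models and give sufficient conditions for ergodicity or transience in general. Their concern is when stable long-run behavior occurs, whereas the theorem considered here takes such behavior as a hypothesis.

The closest work in method is that of Hofbauer and Imhof \cite[Theorem 2.1(a)]{HI}. They show that if the time average of a replicator diffusion converges, then its limit is a Nash equilibrium, because a strategy with positive average share cannot decay exponentially. We borrow this idea, and the inclusion $\supp(\pi)\subseteq\arg\max(\pi D)$ below is the counterpart of their theorem for PTS. Their result concerns a different process and is not invoked.

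The theorem itself, its assumptions and our notation are from \cite{ZHCW}, which contains the only earlier proof of the full statement that we know of. The first two steps of our proof are condensed forms of Lemmas 3 and 4 there. Our contribution is to see that, with the replicator idea, the theorem follows from these two steps at once.

\section{Setup and Preliminaries}\label{sec:setup}

\subsection{Stochastic bandit problem}

A problem consists of an action set $\calA$, a parameter space $\Theta$, densities or mass functions $P_\theta(\cdot|a)$ for the observations, a reward function $R$, and an unknown parameter $\theta^*\in\Theta$. In round $t\ge1$ the player chooses $A_t\in\calA$, sees $Y_t$, and earns $R(Y_t)$. Given the past and $A_t$, the law of $Y_t$ is $P_{\theta^*}(\cdot|A_t)$. We write $[n]=\{1,\dots,n\}$.

\begin{example}[Bernoulli bandit]\label{ex:bernoulli}
Here $\calA=[K]$, $\Theta=[0,1]^K$, $R(y)=y$, and $P_\theta(\cdot|a)$ is Bernoulli with mean $\theta_a$.
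\end{example}

\begin{example}[Linear bandit]\label{ex:linear}
Here $\calA$ is the unit sphere of $\sR^K$, $\Theta=\sR^K$, $R(y)=y$, and $P_\theta(\cdot|a)$ is Gaussian with mean $\langle\theta,a\rangle$ and known variance $\sigma^2>0$.
\end{example}

\subsection{Particle Thompson sampling (PTS)}

Fix particles $\theta^{(1)},\dots,\theta^{(N)}\in\Theta$. For each $i$, fix an action $A(i)$ that maximizes the expected reward under $\theta^{(i)}$. PTS maintains unnormalized weights $\tw_t$ and normalized weights $w_t$, starting from $\tw_{0,j}=w_{0,j}=1/N$. In round $t$ it draws an index $I_t$ with law $w_{t-1}$, plays $A_t=A(I_t)$, and sets
\[
\tw_{t,j}=\tw_{t-1,j}\,P_{\theta^{(j)}}(Y_t|A_t),
\qquad
w_{t,j}=\frac{\tw_{t,j}}{\sum_{k=1}^N\tw_{t,k}},
\qquad j\in[N].
\]

\section{A Sample-Path Analysis of PTS}\label{sec:analysis}

Notation: Vectors indexed by particles are rows, and logarithms act on each coordinate. For $x\in\sR^N$, $\supp(x)$ is the set of indices of nonzero coordinates and $\arg\max x$ is the set of indices of largest coordinates. Put $L_t=\ln\tw_t-\ln\tw_{t-1}$. Let $M_i(t)$ count the rounds $\tau\le t$ with $I_\tau=i$, and let $t_i(m)$ be the round in which $i$ is drawn for the $m$th time. When the limit exists, put
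\[
\pi=\lim_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}w_\tau .
\]
As a limit of probability vectors in $\sR^N$, it is a probability vector.

\begin{definition}[Drift matrix \cite{ZHCW}]
The \emph{drift matrix} $D$ has entries
\[
D_{ij}=\E_{Y\sim P_{\theta^*}(\cdot|A(i))}\bigl[\ln P_{\theta^{(j)}}(Y|A(i))\bigr],\qquad i,j\in[N].
\]
Its $i$th row is denoted by $D_i$.
\end{definition}

As is implicit in \cite{ZHCW}, the weights are taken to be positive and $D$ to be finite. Adding a constant to a row of $D$ does not change $\arg\max(\pi D)$. In the conclusions below, $D$ may therefore be replaced by the matrix with entries\footnote{One can also work with \eqref{eq:KL} from the start, by dividing all likelihoods in round $t$ by $P_{\theta^*}(Y_t|A_t)$. This changes neither $w_t$ nor any ratio of weights, and the proof applies word for word. Under the bounded likelihood ratios assumed in \cite{ZHCW}, this version always has positive weights and a finite drift matrix.}
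\begin{equation}\label{eq:KL}
-\KL\bigl(P_{\theta^*}(\cdot|A(i))\,\big\|\,P_{\theta^{(j)}}(\cdot|A(i))\bigr).
\end{equation}

\begin{definition}
On a given sample path, particle $j$ \emph{outgrows} particle $i$ if
\[
\limsup_{t\to\infty}\frac1t\bigl(\ln\tw_{t,i}-\ln\tw_{t,j}\bigr)<0 .
\]
\end{definition}

Our hypothesis is Assumption 1 of \cite{ZHCW}, including parts (c) and (d), which appear in the appendix of that paper.

\begin{assumption}[Sample path assumptions]\label{as:path}
There is a non-empty set $S\subseteq[N]$ for which the sample path has the following properties.
\begin{itemize}
\item[(a)] Every $j\in S$ outgrows every $i\notin S$.
\item[(b)] Let $G_t=(\ln\tw_{t,i}-\ln\tw_{t,j})_{i,j\in S}$. There is a probability measure $\mu_G$ on $\sR^{S\times S}$ such that $\frac1t\sum_{\tau=0}^{t-1}h(G_\tau)\to\E_{\mu_G}[h]$ for every bounded continuous $h$.
\item[(c)] For every $i\in[N]$, $M_i(t)=\sum_{\tau=0}^{t-1}w_{\tau,i}+o(t)$.
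\item[(d)] For every $i$ drawn infinitely often, $\frac1M\sum_{m=1}^M L_{t_i(m)}\to D_i$ as $M\to\infty$.
\end{itemize}
\end{assumption}

Parts (a) and (b) describe $S$ as the set of survivors. Parts (c) and (d) are laws of large numbers that do not involve $S$.

\begin{proposition}[Survival condition]\label{prop:main}
On every sample path of PTS that satisfies Assumption \ref{as:path}, the limit $\pi$ exists and
\[
\arg\max(\pi D)=\supp(\pi)=S .
\]
Moreover, $\supp(\pi)\subseteq\arg\max(\pi D)$ on every sample path on which $\pi$ exists and parts (c) and (d) hold.
\end{proposition}

The first assertion is Proposition 1 of \cite{ZHCW} with one hypothesis removed. That hypothesis, their Assumption 2, asks that all ratios $P_\theta(y|a)/P_{\theta'}(y|a)$ lie between two positive constants.

The reason behind the proposition is that $(\pi D)_j$ is the exponential growth rate of $\tw_{t,j}$. Hence $\arg\max(\pi D)$ consists of the particles that nothing outgrows. A non-survivor is outgrown by hypothesis. A survivor cannot be outgrown, because its average weight is positive.

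Likelihood ratios are unbounded in Example \ref{ex:linear}, so that example is newly covered. This leads to the second bound in the next result.

\begin{corollary}\label{cor:few}
Fix $\theta^*$, and draw the particles independently from a distribution on $\Theta$ that has a Lebesgue density. With probability one, if $\pi$ exists, then $|\supp(\pi)|\le K$ for the Bernoulli bandit and $|\supp(\pi)|\le K(K+1)/2$ for the linear bandit.
\end{corollary}

For uniformly drawn particles and under Assumption \ref{as:path}, the first bound is Corollary 2 of \cite{ZHCW}. The second gives one case of the extension to other finite-dimensional problems that is suggested there without proof. Both results are proved in Appendix \ref{app:proofs}.

\section{Conclusions and Future Work}\label{sec:conclusions}

The survival condition for PTS follows from comparing the exponential growth rates of the weights. It needs no control of their individual increments.

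Two questions are left open. First, like the original theorem, Proposition \ref{prop:main} takes parts (a) and (b) of Assumption \ref{as:path} as given. It would be useful to know for which problems they hold almost surely, or just when $\pi$ exists. Second, we do not know whether the bound $K(K+1)/2$ is sharp.

\begin{thebibliography}{9}

\bibitem{Berk}
R.~H. Berk. Limiting behavior of posterior distributions when the model is incorrect. \emph{Annals of Mathematical Statistics}, 37(1):51--58, 1966.

\bibitem{DCQ}
X.~Dai, D.~Chen, and Y.~Qian. Dynamic decision-making under model misspecification: A stochastic stability approach. arXiv:2602.17086, 2026.

\bibitem{EP}
I.~Esponda and D.~Pouzo. Berk--Nash equilibrium: A framework for modeling agents with misspecified models. \emph{Econometrica}, 84(3):1093--1130, 2016.

\bibitem{EPY}
I.~Esponda, D.~Pouzo, and Y.~Yamamoto. Asymptotic behavior of Bayesian learners with misspecified models. \emph{Journal of Economic Theory}, 195, 2021. arXiv:1904.08551.

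\bibitem{GMM}
A.~Gopalan, S.~Mannor, and Y.~Mansour. Thompson sampling for complex online problems. In \emph{International Conference on Machine Learning}, 2014.

\bibitem{HI}
J.~Hofbauer and L.~A. Imhof. Time averages, recurrence and transience in the stochastic replicator dynamics. \emph{Annals of Applied Probability}, 19(4):1347--1368, 2009.

\bibitem{LS}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{Tutorial}
D.~Russo, B.~Van Roy, A.~Kazerouni, I.~Osband, and Z.~Wen. A tutorial on Thompson sampling. \emph{Foundations and Trends in Machine Learning}, 11(1):1--96, 2018.

\bibitem{ZHCW}
Z.~Zhou, B.~Hajek, N.~Choi, and A.~Walid. Regenerative particle Thompson sampling. arXiv:2203.08082, 2022.

\end{thebibliography}

\appendix

\section{Proofs of Proposition \ref{prop:main} and Corollary \ref{cor:few}}\label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:main}]
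Since $w_{t,i}\le\tw_{t,i}/\tw_{t,j}$ for all $i$ and $j$,
\begin{equation}\label{eq:decay}
\text{if some particle outgrows $i$, then $w_{t,i}\to0$, and so $\pi_i=0$.}
\end{equation}

\emph{Step 1: average weights.} By (a) and \eqref{eq:decay}, $\pi_i=0$ for $i\notin S$, and $\sum_{i\in S}w_{t,i}\to1$. For $j\in S$, the function $h_j(g)=\bigl(1+\sum_{i\in S\setminus\{j\}}e^{g_{ij}}\bigr)^{-1}$ is continuous with values in $(0,1]$, and
\[
w_{t,j}=h_j(G_t)\sum_{i\in S}w_{t,i}=h_j(G_t)+o(1).
\]
Averaging over time and using (b) gives $\pi_j=\E_{\mu_G}[h_j]>0$. So $\pi$ exists and $\supp(\pi)=S$.

\emph{Step 2: growth rates.} For each $i$ we have $\sum_{m=1}^{M_i(t)}(L_{t_i(m)}-D_i)=o(t)$. This follows from (d) and $M_i(t)\le t$ if $i$ is drawn infinitely often, and otherwise the sum is eventually constant. Summing over $i$ and using (c),
\begin{equation}\label{eq:rate}
\ln\tw_t=\sum_{i=1}^N M_i(t)D_i+o(t)=t\,\pi D+o(t).
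\end{equation}

\emph{Step 3: comparison.} By \eqref{eq:rate}, $j$ outgrows $i$ if and only if $(\pi D)_j>(\pi D)_i$. So $\arg\max(\pi D)$ is the set of particles that no particle outgrows. This set contains $\supp(\pi)$ by \eqref{eq:decay}, and it is contained in $S$ by (a). Since $\supp(\pi)=S$, all three sets are equal.

Step 2 and the first inclusion in Step 3 used only (c), (d) and the existence of $\pi$, which gives the last assertion.
\end{proof}

\begin{remark}[Comparison with the original proof]
Step 3 replaces Lemmas 5, 6 and 7 of \cite{ZHCW}. Lemma 5 there shows, by counting the time spent above a high level, that a sequence $x_t$ with bounded increments and a limiting empirical distribution satisfies $x_t/t\to0$. Lemma 6 applies it to each pair of survivors, using the bound on likelihood ratios to control the increments. Lemma 7 then handles the non-survivors.

That route does need a condition on the increments. For example, let $x_t=t$ when $t$ is a perfect square and $x_t=0$ otherwise. This sequence has a limiting empirical distribution, but $x_t/t$ does not converge. For log weight ratios, however, \eqref{eq:rate} already shows that $x_t/t$ converges. It remains only to exclude a nonzero limit, and \eqref{eq:decay} does that.
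\end{remark}

The rest of this appendix is not needed for Proposition \ref{prop:main}. It adapts the general-position argument that \cite{ZHCW} uses for Bernoulli bandits.

\begin{proof}[Proof of Corollary \ref{cor:few}]
Condition on the particles. In the Bernoulli case they almost surely lie in $(0,1)^K$, so in both models the weights are positive and the log-likelihoods are integrable. As noted in \cite{ZHCW}, (c) and (d) then hold almost surely. For (c), apply the strong law for bounded martingale differences to $\mathbf{1}_{\{I_t=i\}}-w_{t-1,i}$. For (d), generate in advance an independent i.i.d.\ sequence with law $P_{\theta^*}(\cdot|A(i))$ for each $i$, reveal its $m$th term when $i$ is drawn for the $m$th time, and apply the usual strong law. By Proposition \ref{prop:main}, almost surely $(\pi D)_j$ is constant over $j\in\supp(\pi)$ whenever $\pi$ exists.

In both models we can write
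\[
\KL\bigl(P_{\theta^*}(\cdot|a)\,\|\,P_\theta(\cdot|a)\bigr)=\langle\phi(a),\psi(\theta)\rangle
\]
in a Euclidean space of dimension $n$, as follows.
\begin{itemize}
\item For the Bernoulli bandit, the space is $\sR^K$ and $n=K$. Take $\phi(a)$ to be the $a$th standard basis vector and $\psi(\theta)=(d(\theta^*_k\|\theta_k))_{k\in[K]}$, where $d$ is the KL divergence between Bernoulli laws.
\item For the linear bandit, the space consists of the symmetric $K\times K$ matrices with the trace inner product, and $n=K(K+1)/2$. Viewing $a$ and $\theta$ as columns, take $\phi(a)=aa^T$ and $\psi(\theta)=(\theta-\theta^*)(\theta-\theta^*)^T/(2\sigma^2)$.
\end{itemize}
The element $v=\sum_i\pi_i\phi(A(i))$ is nonzero, because its coordinate sum, or its trace, equals one. By \eqref{eq:KL}, $\langle v,\psi(\theta^{(j)})\rangle$ is constant over $j\in\supp(\pi)$. The points $\psi(\theta^{(j)})$ with $j\in\supp(\pi)$ therefore lie in one affine hyperplane.

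It remains to show that, almost surely, no hyperplane contains $n+1$ of the $N$ points $\psi(\theta^{(j)})$. For fixed $u\ne0$ and $c\in\sR$, the set $\{\theta:\langle u,\psi(\theta)\rangle=c\}$ has Lebesgue measure zero. In the linear case, it is the zero set of a non-constant polynomial. In the Bernoulli case, choose $k$ with $u_k\ne0$ and fix the other coordinates of $\theta$. Strict convexity of $d(\theta^*_k\|\cdot)$ leaves at most two values of $\theta_k$, and Fubini's theorem applies.

The affine hull of at most $n$ points lies in a hyperplane. By independence, each $\psi(\theta^{(j)})$ thus almost surely avoids the affine hull of any $n$ or fewer of the others. There are finitely many such conditions, so almost surely every $n+1$ of the points are affinely independent. Hence $|\supp(\pi)|\le n$.
\end{proof}

\end{document}
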